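# A voltage modulation approach to optimal frequency regulation in lossless power grids with time-varying demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a lossless grid with flux-decay voltage dynamics and quadratic costs can keep both its nominal frequency and its least-cost generation while the demand varies. With constant exciter voltages, Trip, Bürger and De Persis achieved this for variations that come from a known exosystem and point in one fixed direction. We remove both restrictions by using the exciters as inputs. For every connected network and almost every feasible nominal demand, a distributed sliding mode controller started near the operating point attains both goals in finite time, for all sufficiently small demand variations with a known rate bound. Bounded variations of any size are also handled, from suitable initial states and without voltage limits, if the optimal net export of every group of areas stays away from zero. Converse results show that neither the exceptional nominal demands nor the export condition can be dropped in general.

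## 1. Introduction

The control areas of a power grid have two common tasks: to hold the frequency at its nominal value, and to share the demand at the lowest total cost. The tasks are compatible when the demand is constant. When it fluctuates, least-cost generation calls for fluctuating transfers between the areas. Transfers are normally changed by moving the voltage angles, and a moving angle is a frequency deviation.

Trip, Bürger and De Persis [1] made this conflict precise for the flux-decay model with constant exciter voltages. Their Theorem 3 gives local convergence to zero frequency deviation and optimal generation under two conditions on the demand. Its time-varying part must be generated by a known exosystem. It must also lie on the line $\mathcal R(Q^{-1}\mathbf 1)$, where $Q$ is the diagonal matrix of cost coefficients. They show that their setting forces the second condition.

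The flow on a line, however, also depends on the voltage magnitudes at its ends. This paper shows that the exciters can use this dependence to deliver the optimal transfers while the angles stand still.

*Literature review.* For constant demand, the distributed averaging controllers used in [1] are now known to converge exponentially [2] and to admit nonquadratic costs [3], [4]. Sliding mode designs appear in [5] and [6], the latter reaching the optimal generation in finite time.

For time-varying demand, Wang et al. [7] use an adaptive internal model to reject sinusoids of unknown frequency in a linearized network. The fluctuation is compensated locally and only the constant part is dispatched optimally. Closest to the present work, Silani et al. [8] extend [1] to nonlinear exosystems with constant excitation. They obtain either exact frequency regulation or approximate optimal regulation, and describe exact optimality beyond the class of [1] as a remaining challenge.

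Acting on active power through voltages is an old idea. It underlies power system stabilizers [9] and frequency control through voltage-dependent loads [10], and it is reflected in the notion of complex frequency [11]. We know of no earlier use of it to obtain exact optimal regulation under time-varying demand.

*Main contribution.* We keep the model and the costs of [1] and allow the exciter voltages to vary.

(i) For every connected network and almost every feasible nominal demand, the line $\mathcal R(Q^{-1}\mathbf 1)$ is replaced by a full $n$-dimensional tube around it, where $n$ is the number of areas (Theorem 1). As in [1], the angles and voltages start near the operating point and only frequencies are measured.

(ii) In this result a bound on the rate of change of the demand replaces the exosystem. Convergence takes a prescribed finite time, and the angle and Hessian conditions of [1, Assumption 2] are not needed.

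(iii) If line flows and one voltage are measured as well, bounded Lipschitz variations of any size can be compensated on every connected network, provided the optimal net export of each group of areas stays away from zero (Theorem 2). This holds near a suitably constructed steady state, and no voltage limits are imposed.

(iv) At the operating points excluded in (i), some variations of size $\varepsilon$ force an excursion of order at least $\sqrt\varepsilon$ under any controller (Theorem 3). For recurrent demand with no identically balanced group, the condition in (iii) is exactly the condition for solvability on all networks. We also obtain an exact criterion for radial networks (Corollary 1).

The price is that the exciters are actuated, the feedback is nonsmooth, and the nominal line flows enter the design. The feedback combines two known tools, the super-twisting algorithm [12], [13] and signed gradient descent [14]. What is new is the solution of the regulator equations by the voltages and the exciter law that stabilizes this solution.

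Section 2 recalls the model. Section 3 determines which transfers can be produced at constant angles. Section 4 presents the controller and the main results, and Section 5 the converse results. Section 6 revisits the example of [1], and Section 7 concludes.

## 2. System model

The grid is a connected graph with $n\ge2$ areas, $m$ lines and incidence matrix $D$. The neighbors of area $i$ form the set $\mathcal N_i$, and line $k=\{i,j\}$ has susceptance $B_k=B_{ij}>0$. Let $\delta$ be the vector of angles, $\eta=D^T\delta$, and $V$ the vector of voltages. The flow from $i$ to $j$ and the net export of $i$ are
$$
f_{ij}(\eta,V)=B_{ij}V_iV_j\sin(\delta_i-\delta_j),\qquad p_i(\eta,V)=\sum_{j\in\mathcal N_i}f_{ij}(\eta,V).
$$
Thus $p=D\Gamma(V)\sin\eta\in\mathbf 1^\perp$, with $\Gamma(V)=\operatorname{diag}(B_{ij}V_iV_j)$. The model of [1] is
$$
\begin{aligned}
\dot\eta&=D^T\omega,\\
M\dot\omega&=u-p(\eta,V)-A\omega-P^l(t),\\
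T\dot V&=-E(\eta)V+e .
\end{aligned}\tag{1}
$$
Here $\omega$ is the frequency deviation, $u$ the generation, $P^l$ the unmeasured demand and $e$ the scaled exciter voltage. The matrices $M,A,T$ are positive and diagonal. The matrix $E(\eta)$ has constant diagonal entries $E_{ii}>\sum_{j\in\mathcal N_i}B_{ij}$, entries $-B_{ij}\cos(\delta_i-\delta_j)$ on the lines, and zeros elsewhere. It is therefore positive definite for every $\eta$.

The pair $(\eta,V)$ ranges over $\mathcal S=\mathcal R(D^T)\times\mathbb R^n_{>0}$. We denote the nominal excitation by $\bar e\in\mathbb R^n_{>0}$. In [1], $e\equiv\bar e$.

The generation cost is $\frac12u^TQu$ with $Q=\operatorname{diag}(q_i)>0$. Minimizing it subject to $\mathbf 1^Tu=\mathbf 1^TP^l(t)$ gives the optimal generation and the optimal transfers
$$
\bar u(t)=\frac{Q^{-1}\mathbf 1\mathbf 1^T}{\mathbf 1^TQ^{-1}\mathbf 1}P^l(t),\qquad p^*(t)=\bar u(t)-P^l(t)=:\Pi P^l(t).
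$$
The matrix $\Pi$ has kernel $\mathcal R(Q^{-1}\mathbf 1)$ and range $\mathbf 1^\perp$, and it equals $-I$ on $\mathbf 1^\perp$.

An *operating point* of a constant demand $\bar P$ is a pair $(\bar\eta,\bar V)\in\mathcal S$ with
$$
p(\bar\eta,\bar V)=\Pi\bar P,\qquad E(\bar\eta)\bar V=\bar e .
$$
We call $\bar P$ *feasible* if it has an operating point, as in [1, Assumption 3].

We write $\|y\|_Q^2=y^TQy$. A *group* is a nonempty proper subset $X$ of the areas, and $y_X=\sum_{i\in X}y_i$.

## 3. Transferring power at constant angles

If $\omega\equiv0$ and $u=\bar u$, then $\eta$ is a constant $\bar\eta$ and
$$
p(\bar\eta,V(t))=p^*(t).\tag{2}
$$
Conversely, any Lipschitz solution $V(t)$ of (2) is sustained by $u=\bar u$ and $e=T\dot V+E(\bar\eta)V$. So (2) is the regulator equation of our problem.

With $e\equiv\bar e$ and constant angles, the voltages settle, and then $p^*$ must settle too. This is the obstruction found in [1]. We now study (2) with $V$ free.

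### 3.1. Small variations

Let $J(\eta,V)=\frac{\partial p}{\partial V}\operatorname{diag}(V)$. Since $f_{ij}=-f_{ji}$,
$$
(Jx)_i=\sum_{j\in\mathcal N_i}f_{ij}(x_i+x_j),\qquad (J^T\lambda)_i=\sum_{j\in\mathcal N_i}f_{ij}(\lambda_i-\lambda_j).\tag{3}
$$
In particular $\mathbf 1^TJ=0$. We call $(\eta,V)$ *regular* if $J$ has the largest possible rank, $n-1$.

Let $J_r$ be $J$ without row and column $r$. Because $\mathbf 1^TJ=0$, the matrix $J_r$ is invertible exactly when $Jx=0$ and $x_r=0$ imply $x=0$. Invertibility of some $J_r$ implies regularity.

**Lemma 1.** *The matrix $J_r$ is invertible in each of the following cases.*

*(a) The exports $p_i$, $i\ne r$, are all positive or all negative.*

*(b) Every area either sends power on all its lines or receives power on all its lines. Here $r$ is arbitrary.*

*Proof.* Let $Jx=0$ and $x_r=0$. In case (a), (3) gives $0=x^TJx=\sum_ip_ix_i^2$, so $x=0$.

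In case (b), put $\varsigma_i=1$ for senders and $\varsigma_i=-1$ for receivers. Each line joins a sender to a receiver, so
$$
0=\sum_i\varsigma_ix_i(Jx)_i=\sum_{\{i,j\}}|f_{ij}|(x_i+x_j)^2 .
$$
Hence $x_i=-x_j$ on every line. Connectedness and $x_r=0$ give $x=0$. ∎

The first case is enough to show that regularity is typical on every network.

**Proposition 1.** *For any network, costs and $\bar e\in\mathbb R^n_{>0}$, there is a closed set $\Sigma\subset\mathbb R^n$ of Lebesgue measure zero such that every operating point of every $\bar P\notin\Sigma$ is regular.*

*Proof.* The maps $V^0(\eta)=E(\eta)^{-1}\bar e$ and $h(\eta)=p(\eta,V^0(\eta))$ are real analytic on $\mathcal R(D^T)$. Since $E(0)$ is a nonsingular M-matrix, $V^0(0)$ is positive (see [1, Remark 5]).

We have $h(0)=0$, and the derivative of $h$ at $0$ is $D\Gamma(V^0(0))$. It maps $\mathcal R(D^T)$ bijectively onto $\mathbf 1^\perp$, because $D\Gamma D^T$ is the Laplacian of a connected graph. By the inverse function theorem there is an $\eta$ near $0$ with $h_i(\eta)>0$ for all $i<n$.

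By Lemma 1(a), the analytic function $\det J_n(\eta,V^0(\eta))$ is therefore not identically zero. Its zero set $Z$ is null in $\mathcal R(D^T)$. As $h$ is a smooth map between spaces of dimension $n-1$, the set $h(Z)$ is null in $\mathbf 1^\perp$. It is also compact, since all the functions involved are $2\pi$-periodic in each $\delta_i$. Take $\Sigma=\Pi^{-1}(h(Z))$. ∎

### 3.2. Large variations

Fix a reference area $r$ and let
$$
\chi(\eta,V)=(\eta,\,V_r,\,p(\eta,V)).
$$
The derivative of $\chi$ is invertible exactly when $J_r$ is.

An open set $\mathcal X\subset\mathcal S$ is a *chart* if $\chi$ maps it diffeomorphically onto a product $\mathcal H\times\mathcal I\times\mathcal O$ of open subsets of $\mathcal R(D^T)$, $\mathbb R_{>0}$ and $\mathbf 1^\perp$. We write the inverse as $V=\Psi(\eta,s,y)$. If $p^*(t)$ stays in $\mathcal O$, then $V(t)=\Psi(\bar\eta,s,p^*(t))$ solves (2) for any $\bar\eta\in\mathcal H$ and $s\in\mathcal I$. We therefore look for charts with large $\mathcal O$.

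**Proposition 2.** *Let $(\bar\eta,\bar V)\in\mathcal S$ with $0<|\bar\eta_k|<\pi/2$ for all $k$, and put $\bar p=p(\bar\eta,\bar V)$. In each case below, this point lies in a chart with $\mathcal I=\mathbb R_{>0}$ and*
$$
\mathcal H=\{\eta\in\mathcal R(D^T):\ \eta_k\bar\eta_k>0,\ |\eta_k|<\pi/2\ \text{ for all }k\}.
$$

*(i) The network is radial (a tree), and $\mathcal O=\{Dg:\ g_k\bar\eta_k>0\text{ for all }k\}$.*

*(ii) Case (a) or (b) of Lemma 1 holds at $(\bar\eta,\bar V)$, no group has $\bar p_X=0$, and $\mathcal O=\{y\in\mathbf 1^\perp:\ y_X\bar p_X>0\text{ for all groups }X\}$.*

*Proof.* (i) On a tree, $y=Dg$ determines the line flows $g$. Starting from $V_r=s$, the equations $V_iV_j=g_k/(B_k\sin\eta_k)$ determine all voltages uniquely, positively and smoothly. So $\mathcal H\times\mathbb R^n_{>0}$ is a chart.

(ii) Let $\mathcal B=\mathcal H\times\mathbb R_{>0}\times\mathcal O$ and $\mathcal Y=\chi^{-1}(\mathcal B)$. Case (a) depends only on the signs of the $p_i$, and case (b) only on the signs of the $\eta_k$. Hence $\chi:\mathcal Y\to\mathcal B$ is a local diffeomorphism.

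We show that it is proper. Let $(\eta^\nu,V^\nu)\in\mathcal Y$ have images converging to $(\eta,s,y)\in\mathcal B$. Write $\eta^\nu=D^T\delta^\nu$ with $\delta_r^\nu=0$, and let $g^\nu=\Gamma(V^\nu)\sin\eta^\nu$. The sum
$$
\sum_k\eta_k^\nu g_k^\nu=(\delta^\nu)^Tp(\eta^\nu,V^\nu)
$$
is bounded and has positive terms, and $\eta_k^\nu\to\eta_k\neq0$. So $g^\nu$ is bounded, and a subsequence converges to some $g$ with $Dg=y$.

The lines with $g_k\ne0$ connect all areas, since otherwise one of their components would be a group with $y_X=0$. On each of these lines $V_i^\nu V_j^\nu$ has a positive limit. As $V_r^\nu\to s>0$, every $V_i^\nu$ has a positive limit. This proves properness.

A proper local diffeomorphism onto a connected base is a covering map. Since $\mathcal B$ is convex, each component of $\mathcal Y$ is mapped diffeomorphically onto it. ∎

**Remark 1.** At fixed angles, (2) is a matrix scaling problem [15] in case (b). In case (a) it is the weighted central path equation of a skew-symmetric complementarity problem [16]. Both are classical, and the proof above only treats them together.

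These flow patterns need not hold on a general meshed network. The next result shows that a suitable choice of angles makes any network behave like one of its spanning trees.

Number the areas so that each $j\ge2$ has a neighbor of smaller index, and let $\pi(j)$ be its neighbor of smallest index. The lines $\{j,\pi(j)\}$ form a spanning tree with root $1$. Let $X_j$ consist of $j$ and its descendants in this tree.

**Proposition 3.** *Let $\mathcal K_0\subset\mathbf 1^\perp$ be compact. Suppose there are signs $\varsigma_j=\pm1$ with $\varsigma_jy_{X_j}>0$ for all $y\in\mathcal K_0$ and $j=2,\dots,n$. Then there is a chart with $r=1$, $\mathcal O\supset\mathcal K_0$ and $\mathcal H\subset(-\pi/2,\pi/2)^m$.*

*Proof.* Put $b_j=2^n-2^j$ and, for $j\geq2$, $a_j=b_j+b_{\pi(j)}$. Since $\pi(j)<j$, we have $a_2>\dots>a_n>0$. For small $\varepsilon>0$ set
$$
\delta_1=0,\qquad \delta_j=\varsigma_j\varepsilon^{a_j}\ \ (j\ge2),\qquad V_j=\varepsilon^{-b_j}v_j,\qquad v_1=1 .
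$$
On a line $\{i,j\}$ with $i<j$ we have $\delta_j-\delta_i=\varepsilon^{a_j}(\varsigma_j+O(\varepsilon))$. Therefore
$$
f_{ji}=B_{ij}v_iv_j\,\varepsilon^{\,b_{\pi(j)}-b_i}\,(\varsigma_j+O(\varepsilon)),
$$
where the last factor is analytic in $\varepsilon$. The exponent is zero if $i=\pi(j)$ and a positive integer otherwise.

Thus $p=G(\varepsilon,v)$, where $G$ extends smoothly through $\varepsilon=0$. At $\varepsilon=0$ only the tree lines carry power, and $G(0,v)=y$ reads
$$
B_{j\pi(j)}\,v_jv_{\pi(j)}=\varsigma_jy_{X_j},\qquad j=2,\dots,n .
$$
So $G(0,\cdot)$ is a diffeomorphism from $\{v\in\mathbb R^n_{>0}:v_1=1\}$ onto $\mathcal O_0=\{y\in\mathbf 1^\perp:\varsigma_jy_{X_j}>0\text{ for all }j\ge2\}$.

Choose an open $\mathcal O\supset\mathcal K_0$ with compact closure in $\mathcal O_0$. The implicit function theorem applies uniformly on this closure. For small $\varepsilon$ it gives a solution of $G(\varepsilon,v)=y$ that is smooth in $y$ and has $J_1$ invertible. Fix such an $\varepsilon$, small enough that all $|\eta_k|<\pi/2$.

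A second uniform application continues this solution to all $\eta$ in a neighborhood $\mathcal H$ of $D^T\delta$ and all $V_1$ in a neighborhood $\mathcal I$ of $\varepsilon^{-b_1}$. We obtain a smooth right inverse of $\chi$ on $\mathcal H\times\mathcal I\times\mathcal O$. The dimensions agree, so this right inverse is an injective local diffeomorphism. Its image is the required chart. ∎

## 4. Optimal frequency regulation in the presence of unmodelled time-varying demand

### 4.1. The controller

We assign the frequency to the generators and the dispatch to the exciters. With gains $\alpha,\beta>0$ and $\kappa\ge0$, and a set point $\bar s>0$, the controller is
$$
\begin{aligned}
\dot\theta_i&=-\alpha\operatorname{sgn}\omega_i,\qquad u_i=\theta_i-\sqrt{\alpha|\omega_i|}\operatorname{sgn}\omega_i &&(\text{all } i),\\
e_i&=\bar e_i-\beta\operatorname{sgn}\sigma_i(Qu) &&(i\ne r),\\
e_r&=\bar e_r-\kappa(V_r-\bar s),
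\end{aligned}\tag{4}
$$
where
$$
\sigma_i(\lambda)=\sum_{j\in\mathcal N_i}w_{ij}(\lambda_i-\lambda_j).
$$
The weights are either *nominal*, $w_{ij}=f_{ij}(\bar\eta,\bar V)$, or *measured*, $w_{ij}=f_{ij}(\eta,V)$. Neighboring areas exchange their marginal costs $q_iu_i$. With nominal weights and $\kappa=0$, only frequencies are measured.

The exciter law has an economic reading. An area raises its voltage when its lines, on balance, carry power from cheaper to more expensive areas.

We set $\operatorname{sgn}0=[-1,1]$ and regard the closed loop as a differential inclusion. Its right-hand side is upper semicontinuous with compact convex values. Hence absolutely continuous solutions exist and can be continued while they stay bounded [17]. Our claims hold for every maximal solution.

The first line of (4) is the super-twisting algorithm [12]. Its finite-time convergence is well known [13]. We include a proof for the two estimates that we need.

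**Lemma 2.** *Let $g>0$ and $\gamma=\frac12\min\{1,g\}$. Suppose that, on an interval starting at $0$, the absolutely continuous scalar functions $x,z$ satisfy almost everywhere*
$$
\dot x=z-g|x|^{1/2}\operatorname{sgn}x,\qquad \dot z\in-\operatorname{sgn}x+d(t),\qquad |d|\le\gamma/12 .
$$
*Then $H=|x|+z^2/2$ satisfies $H(t)\le3H(0)$ on this interval, and $H(t)=0$ for $t\ge18\sqrt{H(0)}/\gamma$.*

*Proof.* Let $W=H^{3/2}-\gamma xz$. The inequality of arithmetic and geometric means gives $x^2z^2\le(2H/3)^3$. Hence $\frac12H^{3/2}\le W\le\frac32H^{3/2}$.

At almost every time with $x=0$ we have $\dot x=0$. Then $z=0$, so $W$ is at its minimum and $\dot W=0$.

For $x\ne0$ put $a=|x|^{1/2}$ and $b=|z|$. Then $\dot H=-ga+zd$. Using $(a+b)/2\le\sqrt H$ and $b\le\sqrt{2H}$, we find
$$
\begin{aligned}
\dot W&\le-\tfrac34g\,a(a+b)-\gamma b^2+\gamma g\,ab+\gamma a^2+3|d|H\\
&\le-\tfrac\gamma2a^2-\gamma b^2+\tfrac\gamma4H\ \le\ -\tfrac\gamma4H .
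\end{aligned}
$$
So $\dot W\le-\frac\gamma4(2W/3)^{2/3}$ almost everywhere. Monotonicity of $W$ gives the first claim, and integration gives the second. ∎

Both main theorems rest on one closed-loop estimate. Let $\mathcal X$ be a chart, let $\mathcal K\subset\mathcal O$ be compact, and consider
$$
\mathcal Z=\{(\eta,V)\in\mathcal X:\ \|\eta-\bar\eta\|\le2\rho_1,\ |V_r-\bar s|\le2\rho_2,\ p(\eta,V)\in\mathcal K\},
$$
where $\rho_1,\rho_2>0$, the closed ball lies in $\mathcal H$ and the closed interval lies in $\mathcal I$. The set $\mathcal Z$ is compact. We need two conditions on it.

**(C1)** There is $\mu>0$ such that, on $\mathcal Z$ and for all $\lambda$ with $\mathbf 1^TQ^{-1}\lambda=0$,
$$
\sum_{i\ne r}\frac{|\sigma_i(\lambda)|-|\sigma_i(\lambda)-(J^T\lambda)_i|}{T_iV_i}\ge\mu\|\lambda\|_{Q^{-1}} .
$$

**(C2)** $(V_r-\bar s)\dot V_r<0$ at all points of $\mathcal Z$ with $|V_r-\bar s|=2\rho_2$.

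Condition (C1) always holds for measured weights. In that case $\sigma(\lambda)=J^T\lambda$ by (3). If $(J^T\lambda)_i=0$ for all $i\ne r$, the same is true of $\lambda-\lambda_r\mathbf 1$. Invertibility of $J_r$ gives $\lambda=\lambda_r\mathbf 1$, and the constraint gives $\lambda=0$. Compactness and homogeneity then provide $\mu$. By continuity, (C1) also holds for nominal weights when $\mathcal Z$ lies in a small enough neighborhood of $(\bar\eta,\bar V)\in\mathcal X$.

Along a solution we abbreviate $p(\eta(t),V(t))$ to $p(t)$.

**Proposition 4.** *Assume (C1) and (C2), and let $\rho_3,L,R,\tau>0$. For all large $\beta$, and then all large $\alpha$, the following holds.*

*Let $P^l$ be $L$-Lipschitz, and let $\mathcal K$ contain $\{y\in\mathbf 1^\perp:\|y-p^*(t)\|_Q\le2\rho_3\}$ for every $t\ge0$. Consider a solution of (1), (4) with $(\eta(0),V(0))\in\mathcal X$ and*
$$
\begin{gathered}
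\|\eta(0)-\bar\eta\|\le\rho_1,\qquad |V_r(0)-\bar s|\le\rho_2,\qquad \|p(0)-p^*(0)\|_Q\le\rho_3,\\
\|\omega(0)\|\le R,\qquad \|\theta(0)-\bar u(0)\|\le R .
\end{gathered}
$$
*Then the solution exists for all $t\ge0$, $(\eta,V)$ stays in $\mathcal Z$, and*
$$
\omega(t)=0,\qquad u(t)=\bar u(t)\qquad\text{for all }t\ge\tau.\tag{5}
$$
*Moreover $\|\omega(t)\|\le C\iota$ for all $t$, where*
$$
\iota=\|\omega(0)\|+\|\theta(0)-\bar u(0)\|+\|p(0)-p^*(0)\|_Q
$$
*and $C$ depends on neither the demand nor the solution.*

*Proof.* Put $\Phi=\|p-p^*\|_Q$. Let $[0,t^*)$ be the largest interval on which the solution exists, $(\eta,V)\in\mathcal X$, and
$$
\|\eta-\bar\eta\|<2\rho_1,\qquad |V_r-\bar s|<2\rho_2,\qquad \Phi<2\rho_3 .\tag{6}
$$
On this interval $(\eta,V)\in\mathcal Z$. Fix $\beta$ and let $\alpha\ge1$. The letter $c$ denotes constants that may depend on $\beta$ but not on $\alpha$, the demand or the solution. Compactness of $\mathcal Z$ gives $\|\dot V\|\le c$ and $\|\dot p\|\le c(1+\|\omega\|)$.

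*Step 1: the frequency.* Define
$$
x_i=\frac{M_i\omega_i}{\alpha},\qquad z_i=\frac{\theta_i-P_i^l-p_i-A_i\omega_i}{\alpha},\qquad H_i=|x_i|+\frac{z_i^2}2 .
$$
The pair $(x_i,z_i)$ obeys the equations of Lemma 2 with $g=M_i^{-1/2}$ and
$$
d_i=-\frac{\dot P_i^l+\dot p_i}{\alpha}-\frac{A_i}{M_i}\dot x_i .
$$
Since $\theta-P^l-p=(\theta-\bar u)-(p-p^*)$ and $\iota\le2R+\rho_3$, we have $H_i(0)\le c\iota/\alpha\le h/\alpha$ for a constant $h>0$.

As long as all $H_i<4h/\alpha$, we have $\|\omega\|\le c$ and $|\dot x_i|\le c\alpha^{-1/2}$. Hence $|d_i|\le c\alpha^{-1/2}$. For large $\alpha$, Lemma 2 applies and gives $H_i\le3H_i(0)\le3h/\alpha$. The level $4h/\alpha$ is therefore never reached.

It follows that $\|\omega\|\le c\iota$ on $[0,t^*)$. Also, all $H_i$ vanish on $[t_1,t^*)$, where $t_1=c\alpha^{-1/2}$.

Since $\omega$ and $\dot\theta$ are bounded and $\mathcal Z$ is compact in $\mathcal X$, the time $t^*$ can be finite only if an inequality in (6) becomes an equality at $t^*$. The derivatives of $\eta$, $V_r$ and $p-p^*$ are bounded independently of $\alpha$. For large $\alpha$ we thus have $t_1<t^*$ and $t_1\le\tau/2$.

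*Step 2: the dispatch.* On $[t_1,t^*)$ we have $\omega=0$, so $\eta$ is constant, and $u=\theta=P^l+p$. Put
$$
\lambda=Q(u-\bar u)=Q(p-p^*).
$$
Then $\mathbf 1^TQ^{-1}\lambda=0$ and $\|\lambda\|_{Q^{-1}}=\Phi$. Since $Q\bar u\in\mathcal R(\mathbf 1)$, also $\sigma(Qu)=\sigma(\lambda)$. Almost everywhere,
$$
\frac{d}{dt}\frac{\Phi^2}2=\sum_i(J^T\lambda)_i\frac{\dot V_i}{V_i}-\lambda^T\dot p^*\le c_0\Phi-\beta\sum_{i\ne r}\frac{(J^T\lambda)_i\,\zeta_i}{T_iV_i},
$$
with $\zeta_i\in\operatorname{sgn}\sigma_i(\lambda)$. The constant $c_0$ accounts for $\dot p^*$ and for the terms of $\dot V$ that do not contain $\beta$. It is independent of $\alpha$ and $\beta$.

We have $(J^T\lambda)_i\zeta_i\ge|\sigma_i|-|\sigma_i-(J^T\lambda)_i|$. Condition (C1) therefore yields $\dot\Phi\le c_0-\beta\mu$ while $\Phi>0$. Take
$$
\beta\ge(c_0+4\rho_3/\tau)/\mu .\tag{7}
$$
Then $\Phi$ is nonincreasing on $[t_1,t^*)$, and $\dot\Phi\le-4\rho_3/\tau$ while $\Phi>0$.

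*Step 3: invariance.* By Step 2, the first and third inequalities in (6) cannot fail at $t^*$. The function $V_r$ is continuously differentiable. A first failure of the second inequality would give $(V_r-\bar s)\dot V_r\ge0$, contradicting (C2). Hence $t^*=\infty$, and $\Phi=0$ for $t\ge t_1+\tau/2$. This proves (5). ∎

### 4.2. Small variations in all directions

We can now prove the main result. By Proposition 1, its regularity hypothesis holds for all feasible $\bar P$ outside a closed set of measure zero.

**Theorem 1.** *Let $(\bar\eta,\bar V)$ be a regular operating point of $\bar P$. There are an area $r$ and $\varepsilon_0>0$ with the following property. For all $L,R,\tau>0$ there are gains $\alpha,\beta$ such that controller (4), with $\kappa=0$ and nominal or measured weights, acts as follows.*

*Let $0<\varepsilon\le\varepsilon_0$, and let $P^l$ be any $L$-Lipschitz demand with*
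$$
\|\Pi(P^l(t)-\bar P)\|_Q\le\varepsilon\qquad\text{for all }t\ge0 .\tag{8}
$$
*Then every solution with*
$$
\|\eta(0)-\bar\eta\|\le\varepsilon,\quad\|V(0)-\bar V\|\le\varepsilon,\quad\|\omega(0)\|\le R,\quad\|\theta(0)-\bar u(0)\|\le R
$$
*keeps $(\eta,V)$ in a compact subset of $\mathcal S$, and has $\omega(t)=0$ and $u(t)=\bar u(t)$ for all $t\ge\tau$.*

*If also $\|\omega(0)\|\le\varepsilon$ and $\|\theta(0)-\bar u(0)\|\le\varepsilon$, then*
$$
\limsup_{t\to\infty}\|(\eta(t),V(t))-(\bar\eta,\bar V)\|\le C\varepsilon,\tag{9}
$$
*with $C$ independent of $\varepsilon$, the demand and the solution.*

*Proof.* The exciter of area $r$ stays constant, so we must choose $r$ such that $V_r$ is stable without feedback.

Let $\xi$ span the kernel of $\partial p/\partial V$ at the operating point. Since $\xi^TE(\bar\eta)\xi>0$, there is an $r$ with $\xi_r\,(E(\bar\eta)\xi)_r>0$. Normalize $\xi_r=1$. No nonzero element of $\ker J$ vanishes at $r$, so $J_r$ is invertible. The inverse function theorem gives a chart around $(\bar\eta,\bar V)$.

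Put $\bar s=\bar V_r$ and $\bar p=\Pi\bar P$. In this chart $T_r\dot V_r=F(\eta,V_r,p)$, where
$$
F(\eta,s,y)=\bar e_r-\big(E(\eta)\Psi(\eta,s,y)\big)_r .
$$
At $(\bar\eta,\bar s,\bar p)$ we have $F=0$ and $\partial\Psi/\partial s=\xi$. Thus $\partial F/\partial s=-(E(\bar\eta)\xi)_r<0$. By the mean value theorem there are $a,b>0$ such that, near this point,
$$
(s-\bar s)F\le|s-\bar s|\big(-a|s-\bar s|+b\|\eta-\bar\eta\|+b\|y-\bar p\|_Q\big).\tag{10}
$$

Choose $\ell>1$ such that $\|p(\eta,V)-\bar p\|_Q\le(\ell-1)\varepsilon$ whenever $\|\eta-\bar\eta\|,\|V-\bar V\|\le\varepsilon\le1$. Set
$$
\rho_1=\varepsilon_0,\qquad\rho_2=\Big(1+\frac{b(2\ell+3)}a\Big)\varepsilon_0,\qquad\rho_3=\ell\varepsilon_0,
$$
and $\mathcal K=\{y\in\mathbf 1^\perp:\|y-\bar p\|_Q\le(2\ell+1)\varepsilon_0\}$.

For small $\varepsilon_0$, the set $\mathcal Z$ is well defined, (C1) and (10) hold on it, and the admitted initial pairs $(\eta(0),V(0))$ lie in the chart. The choice of $\rho_2$ and (10) give (C2). The remaining hypotheses of Proposition 4 follow from (8) and the choice of $\ell$. This proves the first claim.

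For the second claim, $\iota\le(\ell+2)\varepsilon$. Since $\|\omega\|\le C\iota$ and $\omega$ vanishes after time $\tau$, we have $\|\eta(t)-\bar\eta\|\le C_1\varepsilon$ for a constant $C_1$. For $t\ge\tau$ we have $p=p^*$, so $\|p-\bar p\|_Q\le\varepsilon$. Then (10) gives
$$
\limsup_{t\to\infty}|V_r(t)-\bar s|\le b(C_1+1)\varepsilon/a .
$$
As $\Psi$ is Lipschitz on $\chi(\mathcal Z)$, (9) follows. ∎

The demands of [1, Theorem 3] are Lipschitz and satisfy $\Pi(P^l-\bar P)\equiv0$. At a regular operating point they are therefore all covered by Theorem 1. The component along $\mathcal R(Q^{-1}\mathbf 1)$ may have any size, and the other $n-1$ components may now vary as well.

**Remark 2.** The exciter action need not be large. In the proof above, $c_0=O(\varepsilon_0+L)$, and $\mu$ stays bounded away from zero as $\varepsilon_0\to0$. By (7), any given $\beta>0$ suffices for variations that are small and slow enough.

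### 4.3. Large variations

With measured weights and a voltage feedback at area $r$, the smallness condition disappears.

**Theorem 2.** *Let $\mathcal X$ be a chart, let $\bar\eta\in\mathcal H$ and $\bar s\in\mathcal I$, and let $\mathcal K_0\subset\mathcal O$ be compact. There is $\varepsilon_0>0$ such that, for all $L,R,\tau>0$, controller (4) with measured weights and suitable gains has the following property.*

*Let $P^l$ be $L$-Lipschitz with $p^*(t)\in\mathcal K_0$ for all $t$. Then every solution with*
$$
\|\eta(0)-\bar\eta\|\le\varepsilon_0,\quad\|V(0)-\Psi(\bar\eta,\bar s,p^*(0))\|\le\varepsilon_0,\quad\|\omega(0)\|\le R,\quad\|\theta(0)-\bar u(0)\|\le R
$$
*keeps $(\eta,V)$ in a compact subset of $\mathcal X$ and satisfies (5).*

*On every connected network, such a chart and such a set $\mathcal K_0$ exist whenever $P^l$ is Lipschitz, $p^*$ is bounded and*
$$
\inf_{t\ge0}|p^*_{X_j}(t)|>0,\qquad j=2,\dots,n,\tag{11}
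$$
*where the $X_j$ are the groups defined before Proposition 3. The chart can be chosen with all $|\eta_k|<\pi/2$.*

*Proof.* Take $\rho_1,\rho_2,\rho_3$ small, and let $\mathcal K\subset\mathcal O$ be the closed $2\rho_3$-neighborhood of $\mathcal K_0$ in $\mathbf 1^\perp$ for the norm $\|\cdot\|_Q$. Condition (C1) holds because the weights are measured. Condition (C2) holds for large $\kappa$, because $\bar e-E(\eta)V$ is bounded on $\mathcal Z$.

The points $(\bar\eta,\Psi(\bar\eta,\bar s,y))$, $y\in\mathcal K_0$, form a compact subset of $\mathcal X$, and $p$ is uniformly continuous near it. For small $\varepsilon_0$, the initial conditions therefore satisfy the hypotheses of Proposition 4, which gives (5).

Under (11), each $p^*_{X_j}$ has a constant sign. Proposition 3 then applies with $\mathcal K_0$ the closure of the range of $p^*$. ∎

**Remark 3.** The chart of Proposition 3 uses voltages of very different sizes. It proves solvability in model (1), and is not proposed as a practical mode of operation. The charts of Proposition 2 contain the actual operating point.

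## 5. Demand that cannot be compensated optimally

The results of this section hold for arbitrary inputs $u$ and $e$, including centralized ones that know the future demand.

We call a solution of (1) *asymptotically optimal* if $\omega\to0$, $u-\bar u\to0$, and $V$ stays in a compact subset of $\mathbb R^n_{>0}$. By (1), $p-p^*=u-\bar u-A\omega-M\dot\omega$. Such a solution therefore satisfies
$$
\lim_{t\to\infty}\int_{t+a}^{t+b}(p-p^*)=0\qquad\text{for all }a<b .\tag{12}
$$

A continuous demand is *recurrent* if $P^l(t_\nu+\cdot)\to P^l$ uniformly on bounded intervals for some $t_\nu\to\infty$. Periodic signals and finite sums of sinusoids are recurrent.

**Theorem 3.** *(i) Let $(\bar\eta,\bar V)$ be an operating point of $\bar P$ that is not regular. There are a unit vector $z\in\mathbf 1^\perp$ and $c>0$ such that, for $P^l(t)=\bar P-\varepsilon z\sin t$ with $0<\varepsilon\le1$, every asymptotically optimal solution satisfies*
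$$
\limsup_{t\to\infty}\|(\eta(t),V(t))-(\bar\eta,\bar V)\|\ge c\sqrt\varepsilon .
$$

*(ii) Let $P^l$ be recurrent, and suppose there is an asymptotically optimal solution with $0<v_-\le V_i(t)\le v_+$ for all $i$ and $t$. Then there are constants $c_k\in[-1,1]$ such that*
$$
p^*(t)\in\mathcal P:=\{Dg:\ g_k\in c_kB_k[v_-^2,v_+^2]\text{ for all }k\}\qquad\text{for all }t\ge0 .
$$
*In particular, if a single line joins a group $X$ to the other areas, then $p^*_X$ is either identically zero or bounded away from zero.*

*Proof.* (i) The left kernel of $J$ has dimension at least two, so it contains a unit vector $z\perp\mathbf 1$. Then $p^*(t)=\Pi\bar P+\varepsilon z\sin t$.

The function $\varphi(\eta,V)=z^T(p(\eta,V)-p(\eta,\bar V))$ vanishes at the operating point together with its gradient. Hence $|\varphi|\le c_1\|(\eta,V)-(\bar\eta,\bar V)\|^2$ within distance $1$ of that point, for some $c_1>0$.

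Let $\varrho$ be the upper limit in the statement. We may assume $\varrho<1$. Multiply the identity
$$
z^Tp^*=z^T(p^*-p)+z^Tp(\eta,\bar V)+\varphi
$$
by the sign of $\sin t$, and integrate over $[2\pi N,2\pi(N+1)]$. The left side gives $4\varepsilon$. As $N\to\infty$, the first term on the right contributes zero by (12). So does the second, because $\dot\eta\to0$. Thus $4\varepsilon\le2\pi c_1\varrho^2$.

(ii) Pass to a subsequence with $\sin\eta_k(t_\nu)\to c_k$ for all $k$. Since $\dot\eta\to0$, we have $\sin\eta_k(t_\nu+\cdot)\to c_k$ uniformly on bounded intervals. So the distance from $p(t_\nu+\cdot)$ to $\mathcal P$ tends to zero uniformly on such intervals.

The set $\mathcal P$ is convex and compact. By (12) and recurrence, the average of $p^*$ over any interval lies in $\mathcal P$. Shrinking the interval gives $p^*(t)\in\mathcal P$.

If $k$ is the only line leaving $X$, then $(Dg)_X=\pm g_k$, which gives the last claim. ∎

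Theorems 1 and 3(i) show that regularity is necessary and sufficient for the linear bound (9). Part (ii) leads to exact criteria for large variations.

**Corollary 1.** *Let $P^l$ be bounded, Lipschitz and recurrent.*

*(a) On a radial network with no optimal line flow identically zero, an asymptotically optimal solution exists if and only if every optimal line flow is bounded away from zero.*

*(b) Suppose that no group has $p_X^*\equiv0$. An asymptotically optimal solution exists on every connected network on the $n$ areas if and only if $\inf_t|p^*_X(t)|>0$ for every group $X$.*

*Proof.* On a tree the optimal line flows are $\pm p^*_{X_j}$. Sufficiency in both parts thus follows from Theorem 2. Necessity in (a) is Theorem 3(ii). For necessity in (b), apply Theorem 3(ii) to a tree in which a single line leaves $X$. ∎

## 6. Case study

The example of [1, Section 7] is a ring of four areas with
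$$
(B_{12},B_{23},B_{34},B_{14})=(25.6,\,33.1,\,16.6,\,21.0),\qquad q=(1,\,0.75,\,1.5,\,0.5).
$$
In its second scenario, the demand after the load step is
$$
P^l(t)=(2.20,1.05,1.55,1.10)^T+0.044\sin(2\pi t/30)\,(1.04,1.30,0.99,1.00)^T .
$$
The sinusoidal part is outside $\mathcal R(Q^{-1}\mathbf 1)$, and the controller of [1] gives up optimality for it. After rounding, the optimal transfers are
$$
p^*(t)=(-1.020,0.523,-0.763,1.260)^T+\sin(2\pi t/30)\,(-0.0077,-0.0064,-0.0182,0.0322)^T .
$$

Consider an operating point of the mean demand with all $|\eta_k|<\pi/2$. Its flows are
$$
f_{41}=x,\qquad f_{43}=1.26-x,\qquad f_{21}=1.02-x,\qquad f_{23}=x-0.497
$$
for some $x$. The angles satisfy
$$
(\delta_4-\delta_1)+(\delta_2-\delta_3)=(\delta_4-\delta_3)+(\delta_2-\delta_1).
$$
If $f_{23}\le0$, then $\delta_4-\delta_1>\delta_4-\delta_3$, which forces $V_3/V_1>1.9$. Similarly, $f_{21}\le0$ forces $V_1/V_3>3.3$. The voltages reported in [1] are close to one per unit. So areas 2 and 4 send power on both their lines, and Lemma 1(b) applies.

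No group export changes sign. The largest relative variation occurs for $X=\{1,4\}$, where $p^*_X=0.240\pm0.025$. By Proposition 2(ii) and Theorem 2, controller (4), initialized as in that theorem, gives zero frequency deviation and optimal generation at every instant after a finite time. This remains true if the sinusoid is nine times larger.

For an indication of scale, we linearize (2) with small angles, equal nominal voltages and $V_1$ fixed. The resulting voltage amplitudes are about $2\%$. The relative exciter action is considerably larger, because the entries of $E(\bar\eta)$ are large in this example.

## 7. Conclusions and future work

The restriction of optimal frequency regulation to one direction of demand variation comes from holding the excitation constant. Once the exciters are used, a distributed controller compensates all small variations with a known rate bound, locally around the operating points of almost every feasible demand. For large recurrent variations, the obstruction on radial networks is an optimal line flow that approaches zero or reverses.

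An exact criterion for large variations on a given meshed network remains open, in particular under voltage limits. Turbine dynamics, transmission losses and measurement noise have not been treated. It would also be useful to let the angles follow slow changes in demand, so that the voltages carry only the fast part.
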